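\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\left\langle {#1},{#2} \right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Emon}{E^{\rm mon}}
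\newcommand{\Ecvx}{E^{\rm cvx}}
\newcommand{\Efree}{E^{\rm free}}

\begin{document}

\title{\bfseries Computing the resolvent of a sum at a fixed stepsize:\\
exact minimax errors and optimal methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the resolvent of $\omega(A+B)$ can be computed when the resolvents of $A$ and $B$ are available at unit stepsize only. For every $\omega>0$ and every number $n$ of iterations, we find the exact minimax error over all deterministic methods and an explicit splitting method that attains it. The error has order $1/\sqrt n$ for maximally monotone operators and order $1/n$ for subdifferentials, although the two classes are equally hard when stepsizes are free. For subdifferentials, the unit stepsize is exactly as good as free stepsizes if and only if $\omega\geq 2$. The results are proved for finite sums and applied to weakly monotone operators and to best approximation.
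\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:}
Primary: 47H05, 90C60; Secondary: 49M27, 65K05, 68Q25.

\noindent{\bfseries Keywords:}
Acceleration, best approximation, fixed stepsize, minimax error, operator splitting, proximity operator, resolvent.
}

\section{Introduction}

This paper concerns the problem of \emph{computing the resolvent $J_{\omega(A+B)}$ from the two mappings $J_A$ and $J_B$ alone}, where $A$ and $B$ are maximally monotone and $\omega>0$. The restriction arises whenever an operator is known only through a firmly nonexpansive black box. The box $J_A$ determines every $J_{\gamma A}$, but only through an implicit equation.

Several splitting methods solve this problem for some values of $\omega$. The Dykstra-like algorithms of \cite{BC08,Com09} cover $\omega=1$ and $\omega=1/2$, and the averaged alternating modified reflections algorithm \cite{AC19} covers $\omega>1/2$. Dao and Phan place the latter in a family of strengthened Douglas--Rachford methods (see also \cite{ACT21}), and in \cite[Proposition~3.4]{DP18} they single out the members that use only $J_A$ and $J_B$. These also need $\omega>1/2$; see Remark~\ref{r:main}\ref{r:DP}. Convergence for every $\omega$ can be obtained by treating the identity term as a third operator, for instance in the scheme of \cite{Ryu20}. We ask instead how fast the best method is, and what is lost by not being able to change the stepsize.

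The known rates suggest that something is lost. On strongly convex problems, the best and the averaged iterates of the Douglas--Rachford method have error $O(1/\sqrt n)$ \cite{DY17a}. Accelerated methods reach $O(1/n)$ \cite{CP11,DY17b}, and this order is optimal \cite{CJRA26}, but their stepsizes tend to zero. For subdifferentials, dual methods reach $O(1/n)$ with a constant stepsize $\gamma$, which is however tied to $\omega$: one needs $\gamma\geq 2\omega$ in \cite{BT14} and $\gamma=\omega$ in \cite{CP15}. The fixed-stepsize acceleration in \cite{PSB14} requires a quadratic term. Exact minimax errors are known for smooth and composite minimization \cite{KF16,Dro17,DT22,TD23,UTDT26} and for the fixed point residual of one nonexpansive mapping \cite{PR22}. We know of no such result for the problem above.

\emph{Our aim is to find the exact minimax error of this problem for all $\omega$ and $n$, together with methods that attain it.} Let $R$ bound the initial distance, as made precise in \eqref{e:R}. For maximally monotone operators, the smallest error that can be guaranteed after $n$ rounds of evaluations turns out to be
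\begin{equation}\label{e:intro}
\frac{2\omega R}{\sqrt{(2\omega-1)^2+8\omega n}}\quad\text{at unit stepsize},
\qquad
\frac{2\omega R}{|2\omega-1|+2n}\quad\text{with free stepsizes}.
\end{equation}
Thus no method, whatever its memory or adaptivity, can be accelerated at a fixed stepsize. For subdifferentials, the minimax error at unit stepsize is given by a scalar recursion. It equals the second expression in \eqref{e:intro} for every $n$ if $\omega\geq 2$, and it is asymptotically larger by the factor $\sqrt{2/\omega}$ if $\omega<2$. Our contribution is the two results at unit stepsize. The formula for free stepsizes comes out of the same argument and serves as the benchmark.

Section~\ref{s:prep} describes the model and gives one tool for upper bounds and one for lower bounds. The minimax errors are computed in Section~\ref{s:main}, for any finite number of operators. Section~\ref{s:appl} treats weakly monotone operators, weakly convex functions, and projections.

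\section{Preparation}\label{s:prep}

Let $X$ be an infinite-dimensional real Hilbert space; the dimension matters only for the lower bounds. We use standard facts of monotone operator theory from \cite{BC17}. In particular, if $A\colon X\rightrightarrows X$ is maximally monotone, then $J_A:=(\Id+A)^{-1}$ is single-valued with full domain, and the mappings $2J_A-\Id$ so obtained are exactly the nonexpansive mappings of $X$. A \emph{subdifferential} is an operator $\partial f$ with $f$ proper, lower semicontinuous, and convex. Its resolvent is $\prox_f$. The indicator function, normal cone, and projector of a closed convex set $C$ are written $\iota_C$, $N_C$, and $P_C$.

Fix an integer $m\geq2$, a point $r\in X$, and numbers $\omega,R>0$, and put
\begin{equation}
\sigma:=\frac1{m\omega}.
\end{equation}
We equip $\bX:=X^m$ with the inner product $\scal{\bx}{\by}:=\frac1m\sum_i\scal{x^i}{y^i}$ and identify $x\in X$ with $(x,\dots,x)$. The orthogonal projection of $\bx$ onto $X$ is then its mean $\overline\bx:=\frac1m\sum_ix^i$. Given maximally monotone operators $A_1,\dots,A_m$ on $X$, set $\bA\bx:=A_1x^1\times\dots\times A_mx^m$. The resolvents of $\bA$ act componentwise. By definition, $p=J_{\omega(A_1+\dots+A_m)}(r)$ if and only if there is $\bw\in\bX$ such that
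\begin{equation}\label{e:sol}
\overline\bw=0\quad\text{and}\quad \bu:=\bw+\sigma(r-p)\in\bA p.
\end{equation}
In that case $J_{A_i}(p+u^i)=p$, so $p+u^i$ is the point at which one would like to evaluate $J_{A_i}$. We measure the difficulty of an instance by the distance from $r$ to these points. The tuple $(A_1,\dots,A_m)$ is called \emph{admissible} if \eqref{e:sol} has a solution with
\begin{equation}\label{e:R}
\frac1m\sum_{i=1}^m\|p+u^i-r\|^2=\|\bw\|^2+(1-\sigma)^2\|p-r\|^2\leq R^2.
\end{equation}
Every tuple for which the resolvent exists at $r$ is admissible for some $R$. If $A_i=\partial f_i$ for all $i$, then $p=\prox_{\omega(f_1+\dots+f_m)}(r)$.

An \emph{$n$-round method} is a deterministic procedure of the following kind. In each of $n$ rounds, it chooses finitely many pairs $(i,x)$ and then receives the values $J_{A_i}x$. At the end, it returns a point of $X$. The choices and the output may depend in any way on $m,r,\omega,R,n$ and on the answers from earlier rounds. Its \emph{error} is the distance from the output to $p$. For $n\geq1$, we define three minimax errors:
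\begin{enumerate}
\item $\Emon_n$ is the infimum, over $n$-round methods, of the supremum of the error over admissible tuples.
\item $\Ecvx_n$ is defined likewise, with the supremum over admissible tuples of subdifferentials.
\item $\Efree_n$ is defined like $\Emon_n$, but the method may ask for $J_{\gamma A_i}x$ with any $\gamma>0$.
\end{enumerate}

All our optimal methods share one update. Given positive numbers $(c_k)_{k\geq1}$, put
\begin{equation}\label{e:st}
s_0:=0,\quad s_k:=s_{k-1}+c_k,\qquad t_0:=(1-\sigma)^2,\quad t_k:=t_0+4\sigma s_k.
\end{equation}
Given also $(\ba_k)_{k\geq1}$ in $\bX$, start from $p_0:=r$, $\bw_0:=0$, and define
\begin{equation}\label{e:update}
p_k:=p_{k-1}+\frac{2c_k(c_k+\sigma)}{t_k}(\overline\ba_k-p_{k-1}),
\qquad
\bw_k:=\bw_{k-1}-2c_k(\ba_k-\overline\ba_k).
\end{equation}
We use the abbreviations
\begin{equation}\label{e:uv}
\bu_k:=\bw_k+\sigma(r-p_k)\quad\text{and}\quad \bv_k:=\bu_{k-1}-c_k(\ba_k-p_{k-1}).
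\end{equation}

\begin{proposition}[basic estimate]\label{p:basic}
Suppose that \eqref{e:sol} and \eqref{e:R} hold and that $(c_k-\sigma)^2\leq t_{k-1}$ for all $k\geq1$. Then, for every $n\geq 1$,
\begin{equation}\label{e:basic}
\|\bw_n-\bw\|^2+t_n\|p_n-p\|^2+4\sum_{k=1}^nc_k\scal{\ba_k-p}{\bv_k-\bu}\leq R^2.
\end{equation}
\end{proposition}
\begin{proof}
Fix $k$ and write $c:=c_k$, $x:=p_{k-1}-p$, $\by:=\bw_{k-1}-\bw$, $\delta:=\overline\ba_k-p_{k-1}$, and $\bd:=\ba_k-\overline\ba_k$. Since $x,\delta\in X$ and $\by,\bd\in X^\perp$,
\[
\scal{\ba_k-p}{\bv_k-\bu}=\scal{\bd}{\by-c\bd}-\scal{x+\delta}{\sigma x+c\delta}.
\]
Expanding the squares and using $t_k=t_{k-1}+4\sigma c$, we find
\begin{align*}
\|\bw_k-\bw\|^2+4c\scal{\bd}{\by-c\bd}&=\|\by\|^2,\\
t_k\|p_k-p\|^2-4c\scal{x+\delta}{\sigma x+c\delta}&=t_{k-1}\|x\|^2-4c^2\Big(1-\frac{(c+\sigma)^2}{t_k}\Big)\|\delta\|^2.
\end{align*}
The assumption gives $t_k\geq(c+\sigma)^2$, so the second right-hand side is at most $t_{k-1}\|x\|^2$. Add the two lines, sum over $k$, and use \eqref{e:R}.
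\end{proof}

For lower bounds, we adapt the resisting oracle of Nemirovsky and Yudin \cite{NY83}; compare \cite[Section~2.2]{DT22}. Let $H=H_1\oplus\dots\oplus H_{n+1}$ be an orthogonal sum of Euclidean spaces, and write $H_{\leq k}:=H_1\oplus\dots\oplus H_k$ and $H_{\leq0}:=\{0\}$. We say that maximally monotone operators $B_1,\dots,B_m$ on $H$ form a \emph{chain} if
\begin{equation}\label{e:chain}
J_{B_i}(H_{\leq k-1})\subseteq H_{\leq k}\quad\text{for } 1\leq i\leq m \text{ and } 1\leq k\leq n.
\end{equation}

\begin{proposition}[lower bounds from chains]\label{p:chain}
Let $B_1,\dots,B_m$ form a chain and let $t>0$. Suppose that $q,w^1,\dots,w^m\in H$ satisfy
\begin{equation}\label{e:chainsol}
\sum_iw^i=0,\qquad w^i-\sigma q\in B_iq,\qquad \frac1m\sum_i\|w^i\|^2+(1-\sigma)^2\|q\|^2\leq t,
\end{equation}
and that the component of $q$ in $H_{n+1}$ has norm $1$. Then every $n$-round method has error at least $R/\sqrt t$ on some admissible tuple. If the $B_i$ are subdifferentials (resp.\ normal cones), then so are the operators of that tuple.
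\end{proposition}
\begin{proof}
Put $\rho:=R/\sqrt t$. For a linear isometry $U\colon H\to X$, let $A_i$ be empty outside $r+UH$ and let $A_i(r+\rho Uz):=\rho UB_iz+(UH)^\perp$ for $z\in H$. Then $A_i$ is maximally monotone and
\begin{equation}\label{e:embed}
J_{A_i}x=r+\rho UJ_{B_i}\big(\rho^{-1}U^*(x-r)\big).
\end{equation}
By \eqref{e:chainsol}, the tuple is admissible with $p=r+\rho Uq$. If $B_i=\partial g_i$, then $A_i=\partial f_i$, where $f_i(r+\rho Uz):=\rho^2g_i(z)$ and $f_i:=+\infty$ outside $r+UH$. If $g_i$ is an indicator function, then so is $f_i$.

We choose $U$ while the method runs. Suppose that its restriction $U_{k-1}$ to $H_{\leq k-1}$ has been fixed and that the queries of round $k$ have been made. Define $U$ on $H_k$ so that $UH_k$ is orthogonal to $UH_{\leq k-1}$ and to $x-r$ for every point $x$ queried so far. Answer the queries by \eqref{e:embed} with $U_{k-1}^*$ in place of $U^*$. By \eqref{e:chain}, this uses $U$ only on $H_{\leq k}$. When the method returns $\widehat p$, define $U$ on $H_{n+1}$ in the same way, with $UH_{n+1}$ also orthogonal to $\widehat p-r$.

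For a point $x$ queried in round $k$, we now have $U^*(x-r)=U_{k-1}^*(x-r)$. Hence all answers are correct for the final tuple. The component of $p-\widehat p$ in $UH_{n+1}$ has norm $\rho$, so $\|\widehat p-p\|\geq\rho$.
\end{proof}

\section{Main results}\label{s:main}

Throughout this section, $E_1,\dots,E_n$ are mutually orthogonal Euclidean planes, and $e_k^1,\dots,e_k^m$ are unit vectors in $E_k$ with sum zero, for example the $m$th roots of unity. We begin with general monotone operators. The worst case is built from a shift, as in lower bounds for fixed point residuals \cite{PR22}.

\begin{theorem}[maximally monotone operators at unit stepsize]\label{t:mon}
For every $n\geq1$,
\begin{equation}\label{e:mon}
\Emon_n=\frac{R}{\sqrt{(1-\sigma)^2+4\sigma n}}.
\end{equation}
This error is attained, for all $n$ simultaneously, by the points $p_n$ generated from $p_0=r$ and $\bw_0=0$ by
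\begin{subequations}\label{e:algmon}
\begin{align}
\ba_k&:=J_{\bA}\big((1-\sigma)p_{k-1}+\sigma r+\bw_{k-1}\big),\\
p_k&:=p_{k-1}+\frac{2(1+\sigma)}{(1-\sigma)^2+4\sigma k}(\overline\ba_k-p_{k-1}),
\qquad \bw_k:=\bw_{k-1}-2(\ba_k-\overline\ba_k).
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
The scheme is \eqref{e:update} with all $c_k=1$ and $\ba_k=J_\bA(p_{k-1}+\bu_{k-1})$. Thus $(c_k-\sigma)^2=t_0\leq t_{k-1}$ and $\bv_k\in\bA\ba_k$. By monotonicity, the sum in \eqref{e:basic} is nonnegative. Therefore $\|p_n-p\|\leq R/\sqrt{t_n}$, where $t_n=(1-\sigma)^2+4\sigma n$.

For the lower bound, take $H_k:=E_k$ for $k\leq n$ and $H_{n+1}:=\RR h$ with $\|h\|=1$. Define $S_i\colon H\to H$ by
\begin{equation}\label{e:shift}
S_ix:=-2\sqrt\sigma\,e_1^i-\sum_{k=1}^{n-1}\scal{x}{e_k^i}e_{k+1}^i
+\scal{x}{\frac{2\sqrt\sigma\,e_n^i+(1-\sigma)h}{1+\sigma}}h.
\end{equation}
The fraction is a unit vector orthogonal to $e_1^i,\dots,e_{n-1}^i$, so $S_i$ is nonexpansive by Bessel's inequality. Let $B_i$ be the maximally monotone operator with $2J_{B_i}-\Id=S_i$. It is clear from \eqref{e:shift} that $B_1,\dots,B_m$ form a chain. For $w^i:=2\sqrt\sigma\sum_{k=1}^ne_k^i$, we have
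\[
S_i\big((1-\sigma)h+w^i\big)=(1+\sigma)h-w^i.
\]
Hence $J_{B_i}((1-\sigma)h+w^i)=h$, that is, $w^i-\sigma h\in B_ih$. Since $\sum_iw^i=0$ and $\|w^i\|^2=4\sigma n$, Proposition~\ref{p:chain} applies with $q=h$ and $t=t_n$.
\end{proof}

To make $t_n$ grow faster in Proposition~\ref{p:basic}, we need larger $c_k$. Requiring $\bv_k\in\bA\ba_k$ would then force the stepsize $1/c_k$. However, only the whole sum in \eqref{e:basic} has to be nonnegative. For subdifferentials, we will arrange this at unit stepsize as long as $1\leq c_k^2\leq s_k$. So there are two upper limits on $c_k$, namely $c_k^2\leq s_k$ and $c_k\leq\sigma+\sqrt{t_{k-1}}$. The next result shows that a sequence which meets one of them at each step cannot be improved upon. Its functions are linear on a simplex, in the spirit of the constructions in \cite{Dro17,DT22}, with one kind of vertex for each limit.

\begin{proposition}[worst-case convex functions]\label{p:hard}
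In \eqref{e:st}, allow any $t_0\geq(1-\sigma)^2$. Suppose that each $k\in\{1,\dots,n\}$ is assigned one of the following types:
\begin{equation}
\text{{\rm(I)}}\quad c_k^2=s_k,\qquad\qquad
\text{{\rm(II)}}\quad t_{k-1}>0\ \text{ and }\ c_k=\sigma+\sqrt{t_{k-1}}.
\end{equation}
Then every $n$-round method has error at least $R/\sqrt{t_n}$ on some admissible tuple of subdifferentials. If all indices have type {\rm(II)}, then the tuple can be taken to consist of normal cones.
\end{proposition}
\begin{proof}
\emph{Step 1: parameters.} Put $\pi_{n+1}:=1$. We define numbers $\xi_k,\eta_k,\pi_k,\Delta_k\geq0$ backwards for $k=n,\dots,1$, using the notation
\[
T_k:=\sum_{j=k+1}^{n+1}\pi_j^2,\qquad F_k:=\sum_{j=k+1}^n\Delta_j,\qquad G_k:=F_k+\sigma T_k>0\qquad(0\leq k\leq n).
\]
If $k$ has type (I), then $s_{k-1}=c_k^2-c_k$ and $c_k\geq1$, and we set
\[
\pi_k:=\eta_k:=0,\qquad \Delta_k:=\xi_k^2:=\frac{G_k}{2c_k-1}.
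\]
If $k$ has type (II), then $t_{k-1}=(c_k-\sigma)^2$ and $c_k>\sigma$, and we set
\[
\pi_k^2:=\frac{2G_k}{c_k-\sigma},\qquad \eta_k:=\frac{c_k+\sigma}{2c_k}\pi_k,\qquad
\xi_k^2:=\frac{(c_k+\sigma)G_k}{2c_k^2},\qquad \Delta_k:=0.
\]
In both cases, substitution gives
\begin{subequations}
\begin{align}
\xi_k^2+\eta_k^2-\eta_k\pi_k&=\Delta_k,\label{e:id1}\\
2c_k\xi_k^2-\sigma\pi_k(\pi_k-\eta_k)&=G_k+\Delta_k,\label{e:id2}\\
4c_k^2\xi_k^2+t_{k-1}\pi_k^2+4s_{k-1}\Delta_k&=4c_kG_k.\label{e:id3}
\end{align}
\end{subequations}

\emph{Step 2: the functions.} Let $h_1,\dots,h_{n+1}$ be orthonormal and orthogonal to all $E_k$. Take $H_k:=E_k\oplus\RR h_k$ for $k\leq n$ and $H_{n+1}:=\RR h_{n+1}$. Define
\[
q:=\sum_{j=1}^{n+1}\pi_jh_j,\qquad w^i:=-\sum_{k=1}^n2c_k\xi_ke_k^i,\qquad u^i:=w^i-\sigma q.
\]
Let $C_i$ be the convex hull of the points
\[
z_k^i:=\sum_{j<k}\pi_jh_j+\xi_ke_k^i+\eta_kh_k\quad(1\leq k\leq n)\qquad\text{and}\qquad z_{n+1}^i:=q.
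\]
Put $g_i:=\iota_{C_i}+\scal{u^i}{\cdot}$ and $B_i:=\partial g_i$. Then $\sum_iw^i=0$, and $u^i\in B_iq$ because $q\in C_i$. By \eqref{e:id2}, for $k\leq n$,
\begin{equation}\label{e:values}
\scal{u^i}{z_k^i-q}=-2c_k\xi_k^2+\sigma\pi_k(\pi_k-\eta_k)+\sigma T_k=-\sum_{j=k}^n\Delta_j.
\end{equation}
In particular, if all indices have type (II), then $g_i$ is constant on $C_i$ and $B_i=N_{C_i}$.

\emph{Step 3: the chain property.} Fix $i$ and drop it from the notation. Let $1\leq k\leq n$ and $x\in H_{\leq k-1}$. The point $z:=J_Bx$ is the unique minimizer over $C$ of $\psi:=\scal{u}{\cdot}+\frac12\|\cdot-x\|^2$. Write it as a convex combination $z=\sum_j\lambda_jz_j$, and set
\[
\Lambda:=\sum_{j\geq k}\lambda_j\leq 1,\qquad z':=\sum_{j<k}\lambda_jz_j+\Lambda z_k\in C\cap H_{\leq k}.
\]
Let $j>k$. The vector $z_j-z_k$ is orthogonal to $H_{\leq k-1}$, and its component in $H_k$ is $(\pi_k-\eta_k)h_k-\xi_ke_k$. The vector $z'-x$ lies in $H_{\leq k}$, and its component in $H_k$ is $\Lambda(\xi_ke_k+\eta_kh_k)$. So \eqref{e:id1} gives $\scal{z'-x}{z_j-z_k}=-\Lambda\Delta_k$. Moreover, \eqref{e:values} gives $\scal{u}{z_j-z_k}=\Delta_k+\dots+\Delta_{j-1}\geq\Delta_k$. Consequently,
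\[
\psi(z)-\psi(z')\geq\scal{\nabla\psi(z')}{z-z'}=\sum_{j>k}\lambda_j\scal{u+z'-x}{z_j-z_k}\geq0.
\]
Hence $z=z'\in H_{\leq k}$, which proves \eqref{e:chain}.

\emph{Step 4: the initial distance.} Put $\Psi_k:=t_kT_k+4s_kF_k$. Since $T_{k-1}=T_k+\pi_k^2$ and $F_{k-1}=F_k+\Delta_k$, we get from \eqref{e:st} and \eqref{e:id3} that
\[
\Psi_k-\Psi_{k-1}=4c_kG_k-t_{k-1}\pi_k^2-4s_{k-1}\Delta_k=4c_k^2\xi_k^2.
\]
As $\Psi_n=t_n$ and $\Psi_0=t_0\|q\|^2$, summation yields $\|w^i\|^2+t_0\|q\|^2=t_n$ for each $i$. Proposition~\ref{p:chain} with $t=t_n$ now gives the result.
\end{proof}

\begin{theorem}[subdifferentials at unit stepsize]\label{t:cvx}
Define $(c_k)$, $(s_k)$, and $(t_k)$ by \eqref{e:st} and
\begin{equation}\label{e:ck}
c_k:=\min\Big\{\tfrac12+\sqrt{\tfrac14+s_{k-1}},\ \ \sigma+\sqrt{t_{k-1}}\Big\}.
\end{equation}
Then, for every $n\geq1$,
\begin{equation}\label{e:cvx}
\Ecvx_n=\frac{R}{\sqrt{t_n}}.
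\end{equation}
This error is attained, for all $n$ simultaneously, by the points $p_n$ of \eqref{e:update}--\eqref{e:uv} with $\by_0:=0$ and
\begin{equation}\label{e:algcvx}
\ba_k:=J_\bA\Big(p_{k-1}+\frac1{c_k}\bu_{k-1}+\Big(1-\frac1{c_k}\Big)\by_{k-1}\Big),
\qquad
\by_k:=\frac{s_{k-1}\by_{k-1}+c_k\bv_k}{s_k}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\sqrt{t_{k-1}}\geq|1-\sigma|$, both entries in \eqref{e:ck} are at least $1$. Thus $c_k\geq1$ and $c_1=1$. The first entry is the positive root of $c^2=c+s_{k-1}$, so $c_k^2\leq s_k$. Also $-\sqrt{t_{k-1}}\leq1-\sigma\leq c_k-\sigma\leq\sqrt{t_{k-1}}$, so Proposition~\ref{p:basic} applies.

Let $A_i=\partial f_i$. Then $\bA=\partial f$ on $\bX$, where $f(\bx):=\frac1m\sum_if_i(x^i)$. We control the sum in \eqref{e:basic} by the averaging device of accelerated proximal methods \cite{Gul92}, applied to the conjugate $f^*$. As $p\in\partial f^*(\bu)$, the convex function
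\[
D(\by):=f^*(\by)-f^*(\bu)-\scal{p}{\by-\bu}
\]
is nonnegative and vanishes at $\bu$. By \eqref{e:uv} and \eqref{e:algcvx},
\[
\bb_k:=\frac1{c_k}\bv_k+\Big(1-\frac1{c_k}\Big)\by_{k-1}\in\bA\ba_k,
\qquad\text{hence}\qquad \ba_k-p\in\partial D(\bb_k).
\]
The definitions of $\bb_k$ and $\by_k$ give
\begin{equation}\label{e:comb}
\bv_k-\bu=(\bb_k-\bu)+(c_k-1)(\bb_k-\by_{k-1}),
\qquad
s_k\by_k=c_k^2\bb_k+(s_k-c_k^2)\by_{k-1}.
\end{equation}
In particular, $\by_1=\bb_1$, and $D(\by_k)$ is finite for all $k\geq1$ by convexity. The subgradient inequality with the first identity in \eqref{e:comb}, followed by convexity with the second, yields
\[
c_k\scal{\ba_k-p}{\bv_k-\bu}\geq c_k^2D(\bb_k)-(c_k^2-c_k)D(\by_{k-1})\geq s_kD(\by_k)-s_{k-1}D(\by_{k-1}).
\]
For $k=1$, the terms containing $\by_0$ have coefficient zero and are omitted. The sum in \eqref{e:basic} is therefore at least $s_nD(\by_n)\geq0$, and $\|p_n-p\|\leq R/\sqrt{t_n}$.

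Conversely, if the minimum in \eqref{e:ck} is attained by the first entry, then $k$ has type (I). Otherwise $k\geq2$, so $t_{k-1}>0$ and $k$ has type (II). Proposition~\ref{p:hard} gives the matching lower bound.
\end{proof}

The same tools give the benchmark with which we compare the two theorems.

\begin{proposition}[free stepsizes]\label{p:free}
For every $n\geq1$,
\begin{equation}\label{e:free}
\Efree_n=\frac{R}{|1-\sigma|+2\sigma n}.
\end{equation}
The value does not change if only subdifferentials, or only normal cones, are allowed. It is attained by \eqref{e:update} with $c_k:=\sigma+\sqrt{t_{k-1}}$ and $\ba_k:=J_{c_k^{-1}\bA}(p_{k-1}+c_k^{-1}\bu_{k-1})$.
\end{proposition}
\begin{proof}
With these choices, $\sqrt{t_k}=\sqrt{t_{k-1}}+2\sigma$ and $\bv_k\in\bA\ba_k$, so Proposition~\ref{p:basic} gives the upper bound. For the lower bound, start the same recursion from any $t_0>(1-\sigma)^2$. All indices then have type (II). By Proposition~\ref{p:hard}, every method has error at least $R/(\sqrt{t_0}+2\sigma n)$ on some admissible tuple of normal cones. Free stepsizes are of no help on such tuples, because $J_{\gamma N_C}=P_C$ for all $\gamma>0$. Finally, let $t_0\downarrow(1-\sigma)^2$.
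\end{proof}

\begin{corollary}[cost of a fixed stepsize]\label{c:cost}
The following hold:
\begin{enumerate}
\item\label{c:cost1} $\Emon_n/\Efree_n\sim\sqrt{n/(m\omega)}$ as $n\to\infty$.
\item\label{c:cost2} $\Ecvx_n/\Efree_n\to\max\{1,2/\sqrt{m\omega}\}$ as $n\to\infty$.
\item\label{c:cost3} $\Ecvx_n=\Efree_n$ for all $n\geq1$ if and only if $m\omega\geq4$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:cost1}: Divide \eqref{e:mon} by \eqref{e:free}.

\ref{c:cost2}: In Theorem~\ref{t:cvx} we have $s_k\geq k$, so $c_k/\sqrt{s_{k-1}}\to\min\{1,2\sqrt\sigma\}$. Hence
\[
\sqrt{s_k}-\sqrt{s_{k-1}}=\frac{c_k}{\sqrt{s_k}+\sqrt{s_{k-1}}}\to\min\{\tfrac12,\sqrt\sigma\},
\]
and $\sqrt{t_n}\sim\min\{\sqrt\sigma,2\sigma\}\,n$. Now compare with \eqref{e:free}.

\ref{c:cost3}: Necessity follows from \ref{c:cost2}. Suppose that $\sigma\leq1/4$, and let $c:=\sigma+\sqrt{t_{k-1}}\geq1$ be the second entry in \eqref{e:ck}. Then
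\[
4\sigma s_{k-1}=(c-\sigma)^2-(1-\sigma)^2=(c-1)(c+1-2\sigma)\geq4\sigma c(c-1).
\]
So $c^2\leq c+s_{k-1}$, which means that $c$ does not exceed the first entry. The recursions of Theorem~\ref{t:cvx} and Proposition~\ref{p:free} therefore coincide.
\end{proof}

\begin{remark}\label{r:main}
We add a few comments on the scope of these results.
\begin{enumerate}
\item The methods \eqref{e:algmon} and \eqref{e:algcvx} evaluate each $J_{A_i}$ once per round and use neither $R$ nor $n$. The lower bounds allow any finite number of evaluations per round, so further parallel evaluations bring no gain.

\item\label{r:DP} The hypothesis $\omega\neq1/2$ printed in \cite[Proposition~3.4]{DP18} has to be read as $\omega>1/2$. Indeed, for $A=B=0$, $r=q=0$, and $\theta=1$, the iteration there is $x_{k+1}=(1-\kappa+\kappa(1-1/\omega)^2)x_k$, with shadows $(1-\frac1{2\omega})x_k$. If $\omega<1/2$ and $x_0\neq0$, both sequences are unbounded for every $\kappa\in\left]0,1\right]$. Theorem~\ref{t:mon} gives strong convergence for every $\omega>0$ under the same range condition.

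\item One operator that is not a subdifferential already prevents acceleration. In the proof of Theorem~\ref{t:mon} with $m=2$, define $B_1$ and $w^1$ with $2\sigma$ in place of $\sigma$, and take $B_2:=N_{\RR h}$. This is again a chain, with $w^1-2\sigma h\in B_1h$ and $-w^1\in B_2h$. Proposition~\ref{p:chain}, applied with the vectors $\pm(w^1-\sigma h)$, gives the lower bound $R/\sqrt{(1-\sigma)^2+\sigma^2+8\sigma n}$ even when the second operator is the normal cone of a line.

\item The threshold $m\omega=4$ does not depend on the particular weight $(1-\sigma)^2$ in \eqref{e:R}. If that weight is replaced by a larger number $t_0$, the same proofs give the three minimax errors as $R/\sqrt{t_n}$, with each recursion started from $t_0$. Corollary~\ref{c:cost}\ref{c:cost1}--\ref{c:cost2} then remains unchanged.
\end{enumerate}
\end{remark}

One may prefer to count evaluations instead of rounds. For two monotone operators, a single evaluation is asymptotically worth a whole round.

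\begin{proposition}[counting evaluations]\label{p:seq}
Let $m=2$. Over admissible pairs, the minimax error of deterministic methods that evaluate $J_{A_1}$ and $J_{A_2}$ at most $n$ times in total, in any adaptive order, is $(1+o(1))R\sqrt{\omega/(2n)}$.
\end{proposition}
\begin{proof}
Such a method is an $n$-round method, so the lower bound follows from Theorem~\ref{t:mon}.

For the upper bound, write $\bw=(w,-w)$. We maintain points $\widehat p,\widehat w\in X$ and numbers $\zeta,t$ with $t>\zeta^2$ such that
\[
V:=\|y+\zeta x\|^2+(t-\zeta^2)\|x\|^2\leq R^2,\qquad\text{where } x:=\widehat p-p,\quad y:=\widehat w-w.
\]
By \eqref{e:basic}, a fixed number of steps of \eqref{e:algmon} produces such a state with $\zeta=0$ and $t>4$.

Let $\varepsilon:=1$ for $i=1$ and $\varepsilon:=-1$ for $i=2$. One evaluation gives
$d:=J_{A_i}(\widehat p+\varepsilon\widehat w+\sigma(r-\widehat p))-\widehat p$, and $\scal{x+d}{\varepsilon y-\sigma x-d}\geq0$ by monotonicity. For $\lambda>0$, put
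\[
\zeta':=\zeta-\varepsilon\lambda,\qquad t':=t+2\sigma\lambda,\qquad \tau:=t'-\zeta'^2,\qquad \kappa:=1+\sigma+\varepsilon\zeta'.
\]
If $\tau>0$, then completing squares gives
\[
V-2\lambda\scal{x+d}{\varepsilon y-\sigma x-d}
=\|y+\zeta'x-\varepsilon\lambda d\|^2+\tau\Big\|x+\frac{\lambda\kappa}{\tau}d\Big\|^2
+\lambda\Big(2-\lambda-\frac{\lambda\kappa^2}{\tau}\Big)\|d\|^2.
\]
Set $\widehat p':=\widehat p+\lambda\kappa d/\tau$ and $\widehat w':=\widehat w-\varepsilon\lambda d-\zeta'(\widehat p'-\widehat p)$. The first two terms on the right are then the new value $V'$, so $V'\leq V$ whenever $\lambda(1+\kappa^2/\tau)\leq2$.

From a state with $\zeta=0$ and $t>4$, perform this step for $i=1$ and then for $i=2$, both times with
\[
\lambda:=2\Big(1+\frac{(1+\sigma)^2}{t-4}\Big)^{-1}<2.
\]
In both steps, $|\kappa|\leq1+\sigma$ and $\tau\geq t-4$, so $V$ does not increase. After the two evaluations, $\zeta=0$ again and $t$ has grown by $4\sigma\lambda$. On repetition, $t\to\infty$ and $\lambda\to2$. After $n$ evaluations we thus have $\|\widehat p-p\|^2\leq R^2/t$ with $t\sim4\sigma n=2n/\omega$.
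\end{proof}

\section{Applications}\label{s:appl}

We first return to the weakly monotone setting of \cite{DP18}. For $\alpha\in\RR$, an operator $A$ is \emph{maximally $\alpha$-monotone} exactly when $A-\alpha\Id$ is maximally monotone \cite[Proposition~2.1]{DP18}. A function $f$ is \emph{$\alpha$-convex} when $f-\frac\alpha2\|\cdot\|^2$ is convex. Its Fr\'echet subdifferential is then $\widehat\partial f=\partial(f-\frac\alpha2\|\cdot\|^2)+\alpha\Id$. The next result assumes that the fixed stepsizes are balanced against the moduli. This holds, for instance, when all stepsizes are equal and all moduli are equal.

\begin{corollary}[weakly monotone operators and weakly convex functions]\label{c:weak}
Let $\alpha_i\in\RR$ and $\gamma_i>0$. Suppose that $\mu:=1/\omega+\sum_i\alpha_i>0$ and that $\nu:=1/\gamma_i+\alpha_i$ is positive and independent of $i$. Consider the tuples of maximally $\alpha_i$-monotone operators $A_i$ for which there are $p\in X$ and $u^i\in A_ip$ with
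\begin{equation}\label{e:weakR}
r=p+\omega\sum_{i=1}^mu^i\quad\text{and}\quad
\frac1m\sum_{i=1}^m\frac{\|p+\gamma_iu^i-r\|^2}{(1+\gamma_i\alpha_i)^2}\leq R^2,
\end{equation}
and the $n$-round methods that evaluate $J_{\gamma_iA_i}$ in place of $J_{A_i}$. With $\sigma$ replaced by $\mu/(m\nu)$, the following hold:
\begin{enumerate}
\item The minimax error in computing $J_{\omega(A_1+\dots+A_m)}(r)$ is given by \eqref{e:mon}.
\item If $A_i=\widehat\partial f_i$ with $f_i$ proper, lower semicontinuous, and $\alpha_i$-convex, then the minimax error in computing $\prox_{\omega(f_1+\dots+f_m)}(r)$ from the mappings $\prox_{\gamma_if_i}$ is given by \eqref{e:cvx}.
\end{enumerate}
\end{corollary}
\begin{proof}
The assignment $A_i\mapsto B_i:=\nu^{-1}(A_i-\alpha_i(\Id-r))$ is a bijection onto the maximally monotone operators. The definition of the resolvent gives
\begin{equation}\label{e:transform}
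J_{B_i}x=J_{\gamma_iA_i}\big(r+\gamma_i\nu(x-r)\big)\quad\text{and}\quad
J_{\omega\sum_iA_i}(r)=J_{\frac\nu\mu\sum_iB_i}(r).
\end{equation}
The element $u^i\in A_ip$ corresponds to $\widetilde u^i:=\nu^{-1}(u^i-\alpha_i(p-r))\in B_ip$, and
\[
p+\widetilde u^i-r=\frac{p+\gamma_iu^i-r}{1+\gamma_i\alpha_i}.
\]
So \eqref{e:weakR} says that $(B_1,\dots,B_m)$ is admissible with $\nu/\mu$ in place of $\omega$. Theorem~\ref{t:mon} gives (i).

In (ii), we have $B_i=\partial g_i$, where $g_i:=\nu^{-1}(f_i-\frac{\alpha_i}2\|\cdot-r\|^2)$ ranges over all proper, lower semicontinuous, convex functions. Completing squares shows that \eqref{e:transform} also holds for the corresponding proximity operators. Now apply Theorem~\ref{t:cvx}.
\end{proof}

For normal cones, all stepsizes give the same resolvent, and the optimal method takes a simple form.

\begin{corollary}[best approximation from two sets]\label{c:best}
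Let $C$ and $D$ be closed convex sets with $C\cap D\neq\varnothing$, and let $p:=P_{C\cap D}(r)$. Suppose that $r-p=u+v$ with $u\in N_C(p)$ and $v\in N_D(p)$. Starting from $p_0:=r$ and $w_0:=0$, define
\begin{subequations}
\begin{align}
a_k&:=P_C\Big(p_{k-1}+\frac{r-p_{k-1}+w_{k-1}}{2k-1}\Big),&
b_k&:=P_D\Big(p_{k-1}+\frac{r-p_{k-1}-w_{k-1}}{2k-1}\Big),\\
p_k&:=p_{k-1}+\Big(2-\frac1k\Big)\Big(\frac{a_k+b_k}2-p_{k-1}\Big),&
w_k&:=w_{k-1}-(2k-1)(a_k-b_k).
\end{align}
\end{subequations}
Then $\|p_n-p\|\leq\|u-v\|/(2n)$ for all $n\geq1$. For no $n$ does an $n$-round method based on $P_C$ and $P_D$ satisfy this bound, for all such sets, with a smaller constant.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{p:free} with $m=2$ and $\omega=1/2$. Then $\sigma=1$, $c_k=2k-1$, and $t_k=4k^2$. Condition \eqref{e:sol} holds with $\bu=(2u,2v)$ and $\bw=(u-v,v-u)$, so \eqref{e:R} becomes $\|u-v\|\leq R$.
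\end{proof}

\end{document}
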